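# The speed of value iteration in hidden information problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration for a dynamic incentive problem must find the set of feasible utility promises along with the value function. We ask how much this slows it down. There is one agent with privately observed finite-state Markov shocks, a compact convex action set, affine agent payoffs and continuous concave principal payoffs. The principal's discount factor is $\beta$ and the agent's is $\delta\le\beta$. From any closed concave initial guess that is bounded on a compact promise domain, the error after $n$ dual iterations is $O(\beta^n)$ if $\delta<\beta$ and at most $\beta^ne^{O(\sqrt n)}$ if $\delta=\beta$. No Slater condition is needed. The second bound is sharp: for every common discount factor, a finite problem with lotteries, in which some transition probabilities are zero, has error $\beta^ne^{\Theta(\sqrt n)}$.

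*JEL classification:* C61, C73, D82. *Keywords:* Dynamic contracts, Duality, Value iteration, Persistent private information.

## 1. Introduction

In ordinary discounted dynamic programming, $n$ rounds of value iteration leave an error of order $\beta^n$. Dynamic incentive problems differ because their state space, the set of feasible utility promises, is part of the solution. If that set were known, the Bellman operator restricted to it would be a $\beta$-contraction. Messner, Pavoni and Sleet (2012a), henceforth MPS, propose finding the set and the value function in a single iteration, which can be run on Pareto weights with a dual operator $\mathscr D$. They give conditions under which it converges from above. We ask what it costs, in iterations, not to know the state space.

We answer this for single-agent hidden information problems with finitely many Markov shocks, compact convex action sets, affine agent payoffs and continuous concave principal payoffs. Initial guesses are the conjugates of closed concave functions that are bounded on a compact set of promises. Let $\beta$ and $\delta\le\beta$ be the discount factors of the principal and the agent. Theorem 1 shows that from any such guess the error is
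$$O(\beta^n)\quad\text{if }\delta<\beta,\qquad\qquad \text{at most }\ \beta^ne^{O(\sqrt n)}\quad\text{if }\delta=\beta.$$
The exponential rate is therefore $\beta$, however little slack the incentive constraints allow. If $N$ iterations guarantee a given accuracy when the state space is known, then $N+O(1)$ or $N+O(\sqrt N)$ guarantee it when it is not.

The factor $e^{\sqrt n}$ is not an artifact of the proof. For each $\beta=\delta$, Theorem 2 gives a problem with finitely many shocks and lotteries over finitely many actions in which it appears. It appears both from the incentive-unconstrained initial guess suggested by MPS and from the zero function. Iterating from zero solves the finite-horizon problems. Hence the value of extending an $n$-period contract by one period, measured in units of that period, can grow faster than any power of $n$, although flow payoffs are bounded.

The example has some zero transition probabilities, which MPS exclude. Theorem 1 holds with or without them. We do not determine whether the factor can be reduced when all transition probabilities are positive.

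Section 2 has two examples, and Sections 3 and 4 set out the model and its operators. Section 5 contains the upper bound and Section 6 the matching example. Section 7 treats other constraints. Proofs are in the appendices.

*Literature.* The promise formulation for persistent shocks is due to Fernandes and Phelan (2000), who adapt the set iteration of Abreu et al. (1990). Multiplier methods go back to the work published as Marcet and Marimon (2019).

The closest results on speed are those of Messner et al. (2012b) and Pavoni et al. (2018). In more general environments, they use concavity and suitable bounding functions to make the dual operator a contraction. Their modulus is built from the bounding functions and is not tied to the discount factor. Bloise and Siconolfi (2022) study a related operator on welfare weights, and Shen et al. (2025) treat non-convex problems. Loch-Temzelides (2026) shows that finite-horizon contracts approximate the optimum in a continuous-time economy with persistent tastes. We know of no earlier determination of the worst-case order of the error for the class studied here.

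The use of concavity to compare iterates of a monotone operator is classical (Krasnosel'skii, 1964; Du, 1990) and underlies Pavoni et al. (2018). Our addition is to apply it to blocks of iterations whose length is set by the speed of the state space iteration. The example treats incentive constraints as shortest path conditions, as in Rochet (1987), and multipliers as flows, as in Cai et al. (2016). Using heavy discounting to obtain prescribed dynamics is an idea of Boldrin and Montrucchio (1986).

## 2. Examples

**Example 1** *(Markov taste shocks).* An agent with private taste $s$ receives utility from consumption $y\in[\underline y,\bar y]$ and has flow payoff $sy$. The principal has flow payoff $sy-\psi h(y)$, where $\psi>0$ and the cost $h$ is convex and continuous. This is Example 3 of MPS with a cap on consumption.

**Example 2** *(Allocation without money).* The principal chooses a lottery over finitely many actions. Each party's payoff from each action is an arbitrary function of the agent's private shock. Guo and Hörner (2020) solve a case with two shocks and two actions.

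In both examples, payoffs after date $n$ are worth $O(\beta^n)$. This does not bound the loss from ending the contract at date $n$. Late actions also support early truth-telling, so deleting them can force changes at every earlier date. The issue is how far these changes compound.

## 3. A framework for hidden information problems

Shocks lie in a set $\mathbb S$ with $S$ elements. They follow a Markov matrix $Q$ with rows $Q_s$, and zero entries are allowed. Actions lie in $Y\subset\mathbb R^m$. The flow payoffs of the agent and the principal are $u(s,y)$ and $f(s,y)$.

**Assumption 1.** $Y$ is non-empty, compact and convex. Each $u(s,\cdot)$ is affine, and each $f(s,\cdot)$ is concave and continuous. The discount factors satisfy $0<\delta\le\beta<1$.

This assumption is maintained throughout. A plan $y^\infty$ is a sequence of maps $y_t:\mathbb S^t\to Y$. Its payoffs are
$$U(s,y^\infty)=\sum_{t\ge1}\delta^{t-1}\mathbb E[u(s_t,y_t)\mid s_1=s],\qquad F(s,y^\infty)=\sum_{t\ge1}\beta^{t-1}\mathbb E[f(s_t,y_t)\mid s_0=s].$$

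An *option* $z=(y,x')$ consists of an action and a vector $x'\in\mathbb R^S$ of continuation promises. An agent with current shock, or type, $r$ values it at
$$v_r(z)=u(r,y)+\delta\langle Q_r,x'\rangle.$$
A *menu* $(z_r)_{r\in\mathbb S}$ is *truthful* if $v_r(z_r)\ge v_r(z_{r'})$ for all $r,r'$. It then *delivers* the promise $x=(v_r(z_r))_{r\in\mathbb S}$.

After each history, a plan and its continuation utilities define a menu. Let $\Omega_1$ be the set of plans for which all these menus are truthful. With $\sup\emptyset=-\infty$, the optimal value functions are
$$W^*(s,x)=\sup\{F(s,y^\infty):y^\infty\in\Omega_1,\ U(\cdot,y^\infty)=x\},$$
$$V^*(s,\mu)=\max_{y^\infty\in\Omega_1}F(s,y^\infty)+\langle\mu,U(\cdot,y^\infty)\rangle.$$
The principal's optimal payoff is $V^*(s,0)$. We write $\overline W$ for the analogue of $W^*$ without incentive constraints. Promises are measured in the norm $\|\cdot\|_\infty$ and weights in $\|\cdot\|_1$.

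## 4. Recursive primal and dual formulations

**Definition 1.** $\mathscr W$ is the set of functions $W:\mathbb S\times\mathbb R^S\to\mathbb R\cup\{-\infty\}$ whose sections $W(s,\cdot)$ are concave, upper semicontinuous and bounded on a common non-empty compact effective domain $\operatorname{Dom}W$. Put
$$D(W)(s,\mu)=\max_xW(s,x)+\langle\mu,x\rangle,\qquad\mathscr V=D(\mathscr W).$$

By conjugate duality, $D$ is an order-preserving bijection from $\mathscr W$ to $\mathscr V$. Its inverse is $D^{-1}(V)(s,x)=\inf_\mu V(s,\mu)-\langle\mu,x\rangle$. A function lies in $\mathscr V$ exactly when its sections are convex and within bounded distance of the support function $\sigma_X$ of one non-empty compact convex set $X$. In particular, $\mathscr V$ is convex and contains $0$.

**Definition 2.** For $W\in\mathscr W$, $\mathscr B(W)(s,x)$ is the supremum of
$$\sum_rQ(s,r)\big[f(r,y_r)+\beta W(r,x'_r)\big]\tag{1}$$
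over truthful menus in $(Y\times\operatorname{Dom}W)^S$ that deliver $x$. The dual operator is $\mathscr D=D\mathscr BD^{-1}$.

The truthful menus form a compact convex set that contains the constant menus, so $\mathscr B$ maps $\mathscr W$ into itself. Compactness of the set of plans in the product topology likewise gives $W^*,\overline W\in\mathscr W$.

A plan lies in $\Omega_1$ exactly when its first menu is truthful and all its continuations lie in $\Omega_1$. Hence $W^*=\mathscr B(W^*)$, as in Proposition 1 of MPS, and $V^*=D(W^*)=\mathscr D(V^*)$. Similarly, $\mathscr D^n(0)(s,0)$ is the principal's optimal payoff in the $n$-period problem.

When $Q$ is positive, the minimax theorem gives
$$\mathscr D(V)(s,\mu)=\inf_{\eta\ge0}\sum_rQ(s,r)\Big\{\max_{y\in Y}\big[f(r,y)+\langle\pi_r,u(\cdot,y)\rangle\big]+\beta V(r,\mu'_r)\Big\}.\tag{2}$$
Here $\mu'_r=(\delta/\beta)\pi_rQ$, and the row vector $\pi_r$ is defined by
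$$Q(s,r)\pi_r(r)=\mu_r+\sum_{r'\ne r}\eta^{r,r'},\qquad Q(s,r)\pi_r(r')=-\eta^{r',r}\quad(r'\ne r).$$
This is the operator in equation (14) of MPS, with probabilities absorbed into the weights.

**Lemma 1.** *$\mathscr D$ is monotone and concave on $\mathscr V$. For $C\in\mathbb R$ and $d\in\mathbb R^S$,*
$$\mathscr D(V+C+\langle\cdot,d\rangle)=\mathscr D(V)+\beta C+\delta\langle\cdot,Qd\rangle.$$

*Proof.* Appendix A. □

Let $\mathscr X(X)$ be the set of promises delivered by truthful menus in $(Y\times X)^S$. Then $\operatorname{Dom}\mathscr B(W)=\mathscr X(\operatorname{Dom}W)$. The true state space $X^*=\operatorname{Dom}W^*$ is a fixed point of $\mathscr X$. The next fact is elementary and may well be known.

**Lemma 2.** *On non-empty compact sets, $\mathscr X$ is a contraction of modulus $\delta$ in the Hausdorff metric.*

*Proof.* Appendix A. □

The proof perturbs a menu and lets each type choose again. This barely changes the agent's payoffs, but it may change the principal's by a large amount. Lemma 2 alone therefore gives no rate for values.

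## 5. The speed of value iteration

### 5.1. A comparison inequality

Put $K=1+\max|f|/(1-\beta)$ and fix $x^0$ in the relative interior of $X^*$. Define a reference iteration and its error by
$$\underline V_0(s,\mu)=\langle\mu,x^0\rangle-K,\qquad\underline V_n=\mathscr D^n(\underline V_0),\qquad E_n=V^*-\underline V_n.$$

**Proposition 1.** *Each $E_n$ is non-negative. There is $A\ge1$ such that, for all $n\ge 0$ and all $k$ with $A\delta^k\le1$,*
$$E_{n+k}\le A\delta^kE_n+2K\beta^n.\tag{3}$$

*Proof.* Appendix B. □

After $k$ steps, the error has two parts. The state space is wrong by $O(\delta^k)$, and concavity carries this part forward as a fraction of the reference error. The values are wrong by a bounded amount, and this part is discounted at rate $\beta$.

When $\delta=\beta$, using (3) in blocks of length $k$ loses a factor of about $A^{n/k}\beta^{-k}$ relative to $\beta^n$. The best block length is of order $\sqrt n$.

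### 5.2. Dual value iteration

**Theorem 1.** *Let Assumption 1 hold. There is $\kappa\ge0$, depending only on the primitives and equal to zero if $\delta<\beta$, with the following property. For each $V_0\in\mathscr V$ there is $C$ such that, for all $n$, $s$ and $\mu$,*
$$\big|\mathscr D^n(V_0)(s,\mu)-V^*(s,\mu)\big|\le C\beta^ne^{\kappa\sqrt n}(1+\|\mu\|_1).$$
*In particular, $V^*$ is the only fixed point of $\mathscr D$ in $\mathscr V$.*

*Proof.* Appendix B. □

The guess need not lie above or below $V^*$. The set $X^*$ may have empty interior, and there need be no plan under which truth-telling is strict. The guess $V^*+1$ has error exactly $\beta^n$, so the bound for $\delta<\beta$ cannot be improved.

### 5.3. Promises and weights

When $X^*$ has an interior, the same estimates control the primal iteration and the growth of optimal Pareto weights.

**Corollary 1.** *Suppose $X^*$ has non-empty interior, and let $\kappa$ be as in Theorem 1.*

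1. *For $W_0\in\mathscr W$, $\mathscr B^n(W_0)-W^*=O(\beta^ne^{\kappa\sqrt n})$ uniformly on compact subsets of the interior of $X^*$.*
2. *Suppose $Q$ is positive and $\{\mu_t\}$ is generated by minimizers in (2) with $V=V^*$. Then $\mathbb E\|\mu_{n+1}\|_1\le Ce^{\kappa\sqrt n}(1+\|\mu_1\|_1)$, where $C$ depends only on the primitives. If $\delta<\beta$, the weights are therefore bounded in mean.*

*Proof.* Appendix B. □

## 6. Sharpness

**Theorem 2.** *For every $\beta=\delta\in(0,1)$ there are a problem of the form in Example 2, a shock $s$ and a constant $\kappa'>0$ such that, for all large $n$,*
$$V^*(s,0)-\mathscr D^n(0)(s,0)\ge\beta^ne^{\kappa'\sqrt n},\qquad \mathscr D^n(D(\overline W))(s,0)-V^*(s,0)\ge\beta^ne^{\kappa'\sqrt n}.$$
*The matrix $Q$ has zero entries. For $\beta\le10^{-4}$, one economy with 64 shocks, 384 pure actions and $Q^2$ positive serves.*

*Proof.* Appendix C. □

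We describe the economy for $\beta=\delta\le10^{-4}$. Larger discount factors are handled by inserting idle periods.

### 6.1. The economy

Let $G=\mathbb Z_2\times\mathbb Z_4$, and name the elements
$$\tau=(1,0),\quad a=(0,1),\quad b=(0,2),\quad c=(0,3),\quad\bar b=b+\tau,\quad\bar c=c+\tau.$$
Put $G_0=\{0,\tau\}$. The shock is $s_t=(\omega_{t-1},\omega_t)\in G^2$, where the $\omega_t$ are independent and uniform on $G$.

A pure action is a pair $(\hat s,j)$, consisting of a target $\hat s\in G^2$ and a mode $j\in\{0,\dots,5\}$. The set $Y$ consists of lotteries over pure actions. Payoffs are
$$u(s,(\hat s,j))=-\ell_j(s-\hat s),\qquad f(s,(\hat s,j))=\begin{cases}f_j&\text{if }\hat s=s,\\-600&\text{otherwise,}\end{cases}$$
where $\ell_j(g,h)=\phi_j(g)+d_j(g,h)$. By default, $\phi_j$ equals $0$ on $G_0$ and $300$ elsewhere, and $d_j$ equals $1$. The table gives $f_j$ and all exceptions to the defaults.

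| $j$ | $f_j$ | Exceptions for $\phi_j$ | $d_j=0$ at | $d_j=-1$ at |
|---|---|---|---|---|
| 0 | 3 | $0$ everywhere | $(0,0)$ | $(0,a)$ |
| 1 | 0 | $330$ at $a$ | $(0,0),(0,\tau),(a,b),(a,\bar b)$ | |
| 2 | −1 | $330$ at $a$ | $(0,0)$ | $(a,b)$ |
| 3 | 0 | $360$ at $b,c,\bar b,\bar c$ | $(0,0),(\tau,\tau),(b,b),(b,c),(c,c),(\bar b,\bar b),(\bar b,\bar c),(\bar c,\bar c)$ | |
| 4 | 1 | $360$ at $b,c,\bar b,\bar c$ | $(0,0),(\tau,\tau),(b,b),(\bar b,\bar b),(\bar b,\bar c),(\bar c,\bar c)$ | $(b,c)$ |
| 5 | 0 | $390$ at $c$ | $(0,0)$; $(g,a)$ for $g\notin G_0$; $(\tau,h)$ for $h\ne a$ | $(\tau,a)$ |

Thus $\ell_j(0,0)=0$ and $-1\le\ell_j\le391$. If the target equals the report, $\ell_j(g,h)$ is the loss of an agent whose previous draw was misreported by $g$ and whose current draw is misreported by $h$.

### 6.2. The multipliers

Divide the dates after the first into stages $k=1,2,\dots$. Stage $k$ consists of an opening date, counting dates $i=0,\dots,k-1$, and a closing date. Write $M=2^k-1$ and $m=2^i-1$, and let $M_t$ be the value of $M$ at date $t$.

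The next table defines multipliers $\eta_t:G^2\to\mathbb R_+$, sets of modes $J_t$ and numbers $H_t$. Unlisted multipliers are zero.

| Date | Multipliers | $J_t$ | $H_t$ |
|---|---|---|---|
| First | $\eta(0,a)=1$ | $\{0,4\}$ | $2$ |
| Opening | $\eta(0,\tau)=M+1$, $\ \eta(a,b)=M$ | $\{1,2\}$ | $330M$ |
| Counting | $\eta(\tau,\tau)=M+1$, $\ \eta(b,b)=M-2m-1$, $\ \eta(b,c)=m+1$, $\ \eta(c,c)=m$ | $\{3,4\}$ | $360M$ |
| Closing | $\eta(\tau,a)=M+1$, $\ \eta(c,a)=M$ | $\{5\}$ | $389M-1$ |

The multiplier $\eta_t(e)$ is attached to the constraint that type $s_t+e$ not report $s_t$.

At an opening date the principal nearly pools reports that differ by $\tau$, and a new multiplier of size $M+1$ appears on that constraint. At the closing date it merges with the old weight, which doubles the total. In between, the weight on $c$ must climb to $M$. It starts at the scale of the principal's flow payoff and doubles each period, so this takes about $\log_2M$ periods. The $k$-th doubling thus takes about $k$ periods, and $n$ periods contain about $\sqrt{2n}$ doublings.

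### 6.3. The values

**Proposition 2.** *In this economy, for $\beta=\delta\le10^{-4}$ and all $s$ and $n\geq 1$,*
$$\mathscr D^n(0)(s,0)=\sum_{t=1}^n\beta^{t-1}H_t.$$
*Moreover, $2^{\sqrt{2t}}\le H_t\le390\cdot2^{\sqrt{2t}}$ for $t\ge2$.*

*Proof.* Appendix C. □

The principal's flow payoff never exceeds $3$, yet adding an $n$-th period is worth at least $2^{\sqrt{2n}}$ in date-$n$ units for $n\ge2$.

**Remark 1.** Take any $\mathscr D$-invariant set containing $0$ and $V^*$, and any metric on it for which $V\mapsto V(s,0)$ is Lipschitz. In this economy, $\mathscr D$ is not a contraction of modulus $\beta$ in that metric, since otherwise the error would be $O(\beta^n)$.

## 7. Extensions and variations

Under limited commitment, or when available actions depend on the report, Lemma 2 can fail. The comparison inequality still converts a rate for the state space into a rate for values.

Consider any problem from Section 3 of MPS, written with ex post promises. Actions satisfy $y_r\in C(r)$, and truthfulness is replaced by finitely many constraints
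$$\sum_r\Big[u^m(r,y_r)+\delta\sum_{r'}q^m_{r,r'}x'_{r,r'}\Big]\ge0.$$
Suppose each $C(r)$ is compact and convex, $u$ is affine, and $f$ and the $u^m$ are concave and continuous. Define $X^*$, $V^*$, $\mathscr X$ and $\mathscr D$ using these constraints.

**Proposition 3.** *Let $\underline X$ be a non-empty compact convex subset of the interior of $X^*$. Suppose the sets $\mathscr X^k(\underline X)$ are non-empty and within Hausdorff distance $O(\lambda^k)$ of $X^*$, where $0<\lambda<1$. Let $W_0\in\mathscr W$ have $\underline X\subset\operatorname{Dom}W_0$. Then there are $C$ and $\kappa$ such that*
$$|\mathscr D^n(D(W_0))-V^*|\le C\max\{\beta,\lambda\}^ne^{\kappa\sqrt n}(1+\|\mu\|_1).$$
*If $\lambda<\beta$, one can take $\kappa=0$.*

*Proof.* Appendix D. □

## 8. Conclusion

In hidden information problems satisfying Assumption 1, finding the state space and the value function together preserves the exponential rate $\beta$. With a strictly more patient principal, the cost is a bounded number of iterations. With equal patience, it is at most of the order of the square root of the iteration count, and finite examples attain this order. Whether it can be attained with a strictly positive transition matrix remains open.

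## Appendix A. Proofs for Section 4

**Proof of Lemma 1.** The value $\mathscr D(V)(s,\mu)$ is the maximum of (1) plus $\sum_r\mu_rv_r(z_r)$ over truthful menus in $(Y\times\operatorname{Dom}W)^S$, where $W=D^{-1}(V)$. Raising $V$ raises $W$ and enlarges its domain. This gives monotonicity.

Let $V=\sum_i\alpha_iV^i$ be a convex combination. The formula for $D^{-1}$ gives $W(r,\sum_i\alpha_ix^i)\ge\sum_i\alpha_iW^i(r,x^i)$. The same combination of optimal menus for the $V^i$ is truthful. Since $f$ is concave, it yields at least $\sum_i\alpha_i\mathscr D(V^i)(s,\mu)$. This gives concavity.

Adding $C+\langle\cdot,d\rangle$ to $V$ adds $C$ to $W$ and translates its domain by $d$. Translating every continuation promise by $d$ adds $\delta\langle Q_r,d\rangle$ to type $r$'s value of every option. Truthfulness is unaffected, and the formula follows. □

**Proof of Lemma 2.** Let $X$ and $X'$ be at Hausdorff distance $\epsilon$, and let a truthful menu $z\in(Y\times X)^S$ deliver $x$. Then $x_r=\max_{r'}v_r(z_{r'})$.

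Move each continuation promise by at most $\epsilon$ into $X'$, obtaining options $\tilde z_{r'}$. Give each type its favorite among them. The resulting menu is truthful and delivers $\tilde x_r=\max_{r'}v_r(\tilde z_{r'})$, which is within $\delta\epsilon$ of $x_r$. The same argument applies with $X$ and $X'$ exchanged. □

## Appendix B. Proofs for Section 5

Let $L$ be the linear space parallel to the affine hull of $X^*$, and put
$$|\mu|_L=\max\{\langle\mu,d\rangle:d\in L,\ \|d\|_\infty\le1\}.$$
Let $\Delta$ be the diameter of $X^*$. Choose $\rho>0$ such that $x^0+d\in X^*$ whenever $d\in L$ and $\|d\|_\infty\le\rho$. Since $|W^*|\le K-1$ on $X^*$,
$$E_0\ge1+\rho|\mu|_L.\tag{4}$$

**Proof of Proposition 1.** By (4) and monotonicity, $E_n\ge0$. The function $D^{-1}(\underline V_k)$ has domain $\mathscr X^k(\{x^0\})\subset X^*$, on which its absolute value is at most $K$. By Lemma 2, each point of $X^*$ is within $\Delta\delta^k$ of this domain, and the difference lies in $L$. With $A=\max\{1,\Delta/\rho\}$, it follows that
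$$E_k\le\Delta\delta^k|\mu|_L+2K\le A\delta^kE_0+2K.\tag{5}$$
For $\alpha=A\delta^k\le1$, this says
$$\underline V_k\ge(1-\alpha)V^*+\alpha\underline V_0-2K.$$
The operator $\mathscr D^n$ is monotone and concave, multiplies added constants by $\beta^n$, and fixes $V^*$. Applying it gives $\underline V_{n+k}\ge(1-\alpha)V^*+\alpha\underline V_n-2K\beta^n$, which is (3). □

The next lemma handles guesses whose domains leave the affine hull of $X^*$. It uses Hoffman's (1952) theorem: for a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times that point's largest violation.

**Lemma 3.** *There is $C_1$ such that, for all $\epsilon>0$,*
$$\mathscr D(V^*+\epsilon\|\cdot\|_1)\le V^*+\delta\epsilon\|\cdot\|_1+C_1\epsilon E_0.$$

*Proof.* We have $V^*+\epsilon\|\cdot\|_1=D(W^\epsilon)$, where $W^\epsilon(r,x)=\max_{\|d\|_\infty\le\epsilon}W^*(r,x-d)$. Fix $(s,\mu)$. Let $z$ be an optimal menu for the left side, and let it deliver $x$.

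Put $Z=Y\times X^*$, and let $\mathcal J$ denote the objective (1) with $W=W^*$. On $Z^S$ it is concave and satisfies $|\mathcal J|\le K$. Replace each continuation promise in $z$ by a point attaining the maximum in $W^\epsilon$. This gives $\tilde z\in Z^S$ within $\epsilon$ of $z$, and the left side equals $\mathcal J(\tilde z)+\langle\mu,x\rangle$.

The menu $\tilde z$ violates each truth-telling constraint by at most $2\epsilon$. The truthful menus in $(\operatorname{aff}Z)^S$ form a non-empty polyhedron. By Hoffman's theorem, it contains a menu $\hat z$ with $\|\hat z-\tilde z\|_\infty\le C_2\epsilon$, where $C_2>0$ depends only on the primitives.

Fix a constant menu $\bar z$ whose option is the center of a relative ball of radius $\rho_1>0$ in $Z$. With $\alpha=C_2\epsilon/\rho_1$, put
$$z^\dagger=\frac{\hat z+\alpha\bar z}{1+\alpha}=\frac{\tilde z+\alpha z''}{1+\alpha},\qquad z''=\bar z+\frac{\hat z-\tilde z}{\alpha}\in Z^S.$$
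The first expression shows that $z^\dagger$ is truthful. The second shows that $z^\dagger\in Z^S$, that $\mathcal J(z^\dagger)\ge\mathcal J(\tilde z)-2K\alpha$, and that $\|z^\dagger-\tilde z\|_\infty\le\alpha\operatorname{diam}Z$. Hence $z^\dagger$ delivers some $x^\dagger\in X^*$ with $\|x^\dagger-x\|_\infty\le C_3\epsilon$, and
$$\mathcal J(z^\dagger)+\langle\mu,x^\dagger\rangle\le V^*(s,\mu).$$

By Lemma 2, some $\tilde x\in X^*$ satisfies $\|x-\tilde x\|_\infty\le\delta\epsilon$. Since $\tilde x-x^\dagger\in L$,
$$\mathcal J(\tilde z)+\langle\mu,x\rangle\le V^*(s,\mu)+2K\alpha+(C_3+1)\epsilon|\mu|_L+\delta\epsilon\|\mu\|_1.$$
The constants do not depend on $s$, $\mu$ or $\epsilon$, so (4) completes the proof. □

**Proof of Theorem 1.**

*Step 1: the reference iteration.* Let $\zeta_n=\beta^{-n}\sup_{s,\mu}E_n(s,\mu)/(1+\|\mu\|_1)$ and $B=\Delta+2K$. By (5) and (3), whenever $A\delta^k\le1$,
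$$\zeta_n\le B\beta^{-n},\qquad\zeta_{n+k}\le A(\delta/\beta)^k\zeta_n+B\beta^{-k}.$$
If $\delta<\beta$, fix $k$ with $A(\delta/\beta)^k\le1/2$. Induction gives $\zeta_n\le2B\beta^{-k}$ for all $n$.

If $\delta=\beta$, write $n=qk+i$ with $0\le i<k$. Induction on $q$ gives $\zeta_n\le(q+1)A^qB\beta^{-k}$. For large $n$ we may take $k=\lceil\sqrt n\rceil$, so
$$\zeta_n=O\big((1+\sqrt n)(A/\beta)^{\sqrt n}\big).$$
In this case fix any $\kappa>\log(A/\beta)$. In both cases,
$$E_n+\sum_{j<n}\delta^{n-1-j}E_j\le C\beta^ne^{\kappa\sqrt n}(1+\|\mu\|_1).\tag{6}$$

*Step 2: the lower bound.* Write $V_n=\mathscr D^n(V_0)$ and pick $x\in\operatorname{Dom}D^{-1}(V_0)$. For a large enough $C_0>0$,
$$\underline V_0+\langle\cdot,x-x^0\rangle-C_0\le V_0\le V^*+C_0+C_0\|\cdot\|_1.$$
By Lemma 1, the first inequality gives
$$V_n\ge V^*-E_n-\delta^n\|x-x^0\|_\infty\|\mu\|_1-C_0\beta^n.$$

*Step 3: the upper bound.* We show by induction that
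$$V_n\le V^*+C_0\beta^n+C_0\delta^n\|\mu\|_1+C_0C_1\sum_{j<n}\delta^{n-1-j}E_j.\tag{7}$$
This holds for $n=0$. Given (7), put $\alpha_j=C_0C_1\delta^{n-1-j}$ and $\alpha=\sum_{j<n}\alpha_j$. Then (7) reads
$$\frac{V_n-C_0\beta^n+\sum_j\alpha_j\underline V_j}{1+\alpha}\le V^*+\frac{C_0\delta^n}{1+\alpha}\|\mu\|_1.$$
Apply $\mathscr D$, using Lemma 1 on the left and Lemma 3 on the right. This yields
$$V_{n+1}-C_0\beta^{n+1}+\sum_j\alpha_j\underline V_{j+1}\le(1+\alpha)V^*+C_0\delta^{n+1}\|\mu\|_1+C_0C_1\delta^nE_0,$$
which is (7) for $n+1$. Together with (6), Steps 2 and 3 prove the bound. Applying the bound to a fixed point gives uniqueness. □

**Proof of Corollary 1.** For part 1, suppose the ball of radius $\xi$ about $x$ lies in $X^*$. Put $g(\mu)=V^*(s,\mu)-\langle\mu,x\rangle$, so that $g\ge\xi\|\mu\|_1-K$ and $\inf g=W^*(s,x)$. With $V_n=\mathscr D^n(D(W_0))$ and $\epsilon=C\beta^ne^{\kappa\sqrt n}$, Theorem 1 gives
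$$|V_n(s,\mu)-\langle\mu,x\rangle-g(\mu)|\le\epsilon(1+K/\xi)+(\epsilon/\xi)g(\mu).$$
Once $\epsilon<\xi$, taking infima over $\mu$ gives $|\mathscr B^n(W_0)(s,x)-W^*(s,x)|\le\epsilon(1+2K/\xi)$.

For part 2, a minimizer in (2) for $V^*$ is also feasible in (2) for $\underline V_k$. Hence $E_{k+1}(s,\mu)\ge\beta\sum_rQ(s,r)E_k(r,\mu'_r)$. Iterating, and using (4) with $L=\mathbb R^S$, gives
$$E_n(s_0,\mu_1)\ge\beta^n\rho\,\mathbb E\|\mu_{n+1}\|_1.$$
Now apply (6). □

## Appendix C. Proofs for Section 6

Until the final step, $\beta=\delta\le10^{-4}$. For $g\ne0$, put $w_t(g)=\sum_h\eta_t(g,h)$, and put $w_t(0)=0$. Then $w_1=0$. The table of multipliers gives
$$\sum_g\eta_t(g,h)=w_{t+1}(h)\quad(h\ne0),\qquad\sum_{g\notin G_0}w_t(g)=M_t\quad(t\ge2).\tag{8}$$

Consider a pure action $(\hat s,j)$ at shock $s$, and write $\gamma=s-\hat s$. Its current Lagrangian payoff is
$$R_t(j,\gamma)=f(s,(\hat s,j))+\sum_e\eta_t(e)\big[\ell_j(e+\gamma)-\ell_j(\gamma)\big].$$

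**Lemma 4.** *$R_t(j,\gamma)\le H_t$, with equality if $\gamma=0$ and $j\in J_t$.*

*Proof.* We first check the equalities.

- At date 1, modes 0 and 4 give $3-1$ and $1+1$.
- At an opening date, mode 1 gives $330M$, and mode 2 differs by $-1-M+(M+1)=0$.
- At a counting date, mode 3 gives $360M$, and mode 4 differs by $1-(m+1)+m=0$.
- At a closing date, mode 5 gives $390M-(M+1)$.

At date 1, the other modes give at most $1$ when $\gamma=0$. Any $\gamma\ne0$ gives at most $-600+392$.

Now let $t\ge2$ and $\gamma=(g,h)$. Let $\Phi$ be the part of $R_t$ that comes from $\phi_j$. The multipliers sum to $2M+1\le3M$, so $R_t\le\Phi+9M$. Let $\Phi^*$ equal $330M$, $360M$ and $390M$ at opening, counting and closing dates respectively. Then $H_t\ge\Phi^*-2M$, so the claim holds whenever $\Phi\le\Phi^*-15M$.

If $j=0$, then $\Phi=0$. If $j\ge1$ and $g\notin G_0$, each difference of values of $\phi_j$ in the sum is at most $90$, so $\Phi\le270M$. If $j\ge1$ and $g\in G_0$, there are three cases.

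- *Opening.* Here $\Phi=M\phi_j(a+g)$. It equals $\Phi^*$ if $j\in J_t$ and $g=0$, and equals $300M$ otherwise.
- *Counting.* Here $\Phi=(M-m)\phi_j(b+g)+m\phi_j(c+g)$. It equals $\Phi^*$ if $j\in J_t$, and is at most $300M+90m\le345M$ otherwise.
- *Closing.* Here $\Phi=M\phi_j(c+g)$. It equals $\Phi^*$ if $j=5$ and $g=0$, and is at most $360M$ otherwise.

It remains to treat the cases with $\Phi=\Phi^*$ and $\gamma\ne0$. In these the principal's flow payoff is negative, so it suffices to show that the terms in $d_j$ sum to at most $H_t-\Phi^*$.

At opening and counting dates, $H_t=\Phi^*$, and every such term is non-positive if $d_j(\gamma)=1$. The only other possibilities are $j=1$ with $\gamma=(0,\tau)$, and $j\in\{3,4\}$ with $\gamma=(\tau,\tau)$. In both, every term is zero.

At a closing date, $\gamma=(0,h)$ with $h\ne0$. Then $d_5(\gamma)=1$ and $d_5(\tau,a+h)=0$. The sum is therefore at most $-(M+1)=H_t-\Phi^*$. □

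We next construct lotteries that satisfy complementary slackness. Define
$$\mathcal P=\{p\in\mathbb R^G:p(0)=0,\ \|p\|_\infty\le400\},$$
$$\mathcal P'=\{p\in\mathcal P:p(\tau)\le0,\ p(b)=p(\bar b)=p(\bar c)\le p(c)\}.$$

**Lemma 5.** *Let $p_{n+1}\in\mathcal P'$. For $t\le n$ there are lotteries over $J_t$, with mean losses $\ell^t$, such that*
$$p_t(g)=\min_h\big[\ell^t(g,h)+\beta p_{t+1}(h)\big]\tag{9}$$
*defines $p_t\in\mathcal P$, and $h$ attains the minimum whenever $\eta_t(g,h)>0$.*

*Proof.* We proceed backward, and show in addition that $p_t\in\mathcal P'$ at counting and closing dates. This ensures $p_{t+1}\in\mathcal P'$ whenever $t$ is an opening or counting date.

Write $p'=p_{t+1}$. Since $|\beta p'|\le0.04$, we always have $|p_t|\le400$. The term $\phi_j(g)$ does not affect the minimizer, and we omit it in comparisons. Any $h$ at which the mean of $d_j(g,h)$ is $1$ then has value at least $0.96$.

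*Closing date.* Use mode 5. The minimizer is $0$ for $g=0$ and $a$ for every other $g$. Thus $p_t(0)=0$ and $p_t(\tau)=-1+\beta p'(a)<0$. Also
$$p_t(b)=p_t(\bar b)=p_t(\bar c)=300+\beta p'(a)=p_t(c)-90.$$
So $p_t\in\mathcal P'$.

*Counting date.* Put probability $\theta=\beta(p'(c)-p'(b))\in[0,0.08]$ on mode 4 and the rest on mode 3. Then $p_t(0)=0$, and $p_t(\tau)=\beta p'(\tau)\le0$ is attained at $\tau$. For $g=b$, both $b$ and $c$ attain the minimum $\beta p'(b)$. For $g=\bar b$ and $g=\bar c$, the minimum is also $\beta p'(b)$. For $g=c$, it is $\theta+\beta p'(c)$, attained at $c$. The omitted term is $360$ in these four rows, so $p_t\in\mathcal P'$.

*Opening date.* Put probability $\theta=-\beta p'(\tau)\in[0,0.04]$ on mode 2 and the rest on mode 1. For $g=0$, both $0$ and $\tau$ attain the minimum $0$. For $g=a$, the values at $b$ and $\bar b$ are $\beta p'(b)-\theta$ and $\beta p'(b)+\theta$. So $b$ is a minimizer.

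*Date 1.* Put probability $(1+\beta p'(a))/2$ on mode 0 and the rest on mode 4. For $g=0$, both $0$ and $a$ attain the minimum $0$. □

For $\omega\in G$ and $p\in\mathcal P$, let $x^{\omega,p}$ be the promise that gives $-p(g)$ to each type $(\omega+g,\omega')$.

**Lemma 6.** *Let $W_0\in\mathscr W$ and $p\in\mathcal P'$. Suppose $W_0(s,x^{\omega,p})\ge-C_4$ for all $s$ and $\omega$. Then, for all $s$,*
$$\mathscr D^n(D(W_0))(s,0)\ge\sum_{t=1}^n\beta^{t-1}H_t+\beta^n\big(\langle w_{n+1},p\rangle-C_4\big).$$

*Proof.* Apply Lemma 5 with $p_{n+1}=p$. Let $f^t$ be the mean of $f_j$ under the date-$t$ lottery.

At date $t$, given a reference point $\omega$, form one option for each $\omega''\in G$. It has target $(\omega,\omega'')$, uses the date-$t$ lottery over modes, and promises $x^{\omega'',p_{t+1}}$. Type $(\omega+g,\omega')$ values it at $-\ell^t(g,h)-\beta p_{t+1}(h)$, where $h=\omega'-\omega''$.

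Give each type a favorite option. Since $p_t(0)=0$, type $(\omega,\omega')$ may be given $\omega''=\omega'$. By (9), the menu is truthful and delivers $x^{\omega,p_t}$. Backward induction shows that these promises lie in the required domains.

Start with $\omega$ equal to the second coordinate of $s$. On histories of positive probability, the target then always equals the shock. The principal therefore obtains at least $\sum_{t\le n}\beta^{t-1}f^t-\beta^nC_4$. By Lemmas 4 and 5 and by (8),
$$f^t+\langle w_t,p_t\rangle=H_t+\beta\langle w_{t+1},p_{t+1}\rangle.$$
Multiply by $\beta^{t-1}$ and sum, using $w_1=0$. □

**Proof of Proposition 2.** Lemma 6 with $W_0=D^{-1}(0)$, $p=0$ and $C_4=0$ shows that the value is at least the stated sum.

For the reverse inequality, take any truthful $n$-period plan. Let $x_t\in\mathbb R^S$ be its promise after history $s^{t-1}$, with $x_{n+1}=0$. Put
$$P_t(g)=\mathbb E\big[x_t(s_t)-x_t(s_t+(g,0))\big].$$
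The draw $\omega_t$ is uniform and independent of $s^{t-1}$. So replacing $(g,0)$ by any $e=(g,h)$ leaves this expectation unchanged.

Take the constraint that type $s_t+e$ not report $s_t$, and subtract it from promise keeping for type $s_t$. In expectation this gives
$$P_t(g)\le\mathbb E\big[u(s_t,y_t)-u(s_t+e,y_t)\big]+\beta P_{t+1}(h).\tag{10}$$
Weight (10) by $\eta_t(e)$ and sum over $e$. Since $P_t(0)=0$, equation (8) and Lemma 4 give
$$\mathbb Ef(s_t,y_t)+\langle w_t,P_t\rangle\le H_t+\beta\langle w_{t+1},P_{t+1}\rangle.$$
Multiply by $\beta^{t-1}$ and sum. As $w_1=0$ and $P_{n+1}=0$, this proves the formula.

Stage $k$ ends at date $1+k(k+5)/2$. A date $t$ in stage $k$ therefore satisfies $\sqrt{2t}-3\le k\le\sqrt{2t}$. Hence
$$2^{\sqrt{2t}-4}\le M_t\le2^{\sqrt{2t}},\qquad330M_t\le H_t\le390M_t,\tag{11}$$
which gives the bounds on $H_t$. □

**Proof of Theorem 2.**

*Small discount factors.* Theorem 1 and Proposition 2 give $V^*(s,0)=\sum_{t\ge1}\beta^{t-1}H_t$. Hence
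$$V^*(s,0)-\mathscr D^n(0)(s,0)\ge\beta^nH_{n+1}.\tag{12}$$

At every shock, lotteries can give the agent any flow payoff in $[-391,0]$. So $\operatorname{Dom}\overline W$ contains $[-391,0]^S$, and $\overline W\ge-601$ there. Apply Lemma 6 with $p$ equal to $0$ on $G_0$ and $391$ elsewhere. By (8), $\langle w_{n+1},p\rangle=391M_{n+1}$. Since $M_{t+1}\le3M_t$,
$$\sum_{i\ge0}\beta^iH_{n+1+i}\le\frac{390M_{n+1}}{1-3\beta}\le390.2\,M_{n+1}.$$
It follows that
$$\mathscr D^n(D(\overline W))(s,0)-V^*(s,0)\ge\beta^n(0.8M_{n+1}-601).\tag{13}$$
By (11), the bounds (12) and (13) prove the theorem for $\beta\le10^{-4}$.

*General discount factors.* Choose $T$ with $\beta^T\le10^{-4}$. Add to the shock a clock in $\mathbb Z_T$ that advances by one each period. The component in $G^2$ moves as before when the clock moves to $0$, and is otherwise unchanged. Flow payoffs are as before when the clock reads $0$, and are otherwise zero.

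Start the clock at $-1$, so that dates $1,T+1,2T+1,\dots$ are active and the others idle. The first $n$ dates include $N=\lceil n/T\rceil$ active ones. Both halves of the argument apply to the active dates, with discount factor $\beta^T$.

For (10), chain the constraint that $s_t+e$ not report $s_t$ at an active date with the same constraints at the following idle dates. This gives (10) with $\beta^T$ in place of $\beta$. At the last active date the continuation term is zero.

For Lemma 6, offer a single option at each idle date. Types with the wrong clock reading have probability zero and cannot be reached from types with the right one. Give them a favorite option and a terminal promise of zero.

If date $n+1$ is active, use the earlier terminal promise for types with the right reading. If it falls $i\ge1$ periods before an active date, promise $-\beta^ip(\omega'-\omega)$ to those with second coordinate $\omega'$, where $\omega$ is the current reference point. This promise is zero when $p=0$. For the $p$ used in (13), it lies in $\operatorname{Dom}\overline W$, where again $\overline W\ge-601$.

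The two errors are therefore at least
$$\beta^{TN}H_{N+1}\qquad\text{and}\qquad0.8\,\beta^{TN}M_{N+1}-601\beta^n.$$
Since $n\le TN<n+T$, (11) shows that any positive $\kappa'<\sqrt{2/T}\,\log2$ serves. □

## Appendix D. Proof of Proposition 3

Feasible menus still form a convex set. The proof of Lemma 1 therefore still shows that $\mathscr D$ is monotone and concave and multiplies added constants by $\beta$. Every function used below has a promise domain containing some $\mathscr X^k(\underline X)$, so all its iterates are defined.

Set $\underline V_0=\sigma_{\underline X}-K$, and define $\underline V_n$ and $E_n$ as before. Interiority gives $E_0\ge1+\rho\|\mu\|_1$ for some $\rho>0$. The assumed rate then gives $E_k\le A\lambda^kE_0+2K$ for some $A\ge1$. As in Proposition 1, whenever $A\lambda^k\le1$,
$$E_{n+k}\le A\lambda^kE_n+2K\beta^n.$$
Step 1 of the proof of Theorem 1, with $(\lambda,\max\{\beta,\lambda\})$ in place of $(\delta,\beta)$, gives the stated bound for $E_n$.

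Put $V_0=D(W_0)$. For large $C_0$,
$$\underline V_0-C_0\le V_0,\qquad\frac{V_0+C_0\underline V_0}{1+C_0}\le V^*.$$
Applying $\mathscr D^n$ to both inequalities gives $-E_n-C_0\beta^n\le\mathscr D^n(V_0)-V^*\le C_0E_n$. □
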